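# Picky Customers Who Read Reviews: Regret Bound and Exploration Complexity under a Finite Rating Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-objective reinforcement learning with adversarial preferences, the hard customers are those who inspect the agent's dataset. We ask what happens when customers learn about earlier episodes from reviews. They know the true transitions and see every policy the agent uses. After each episode, one of them posts a review with $R$ possible values, computed from the trajectory by a rule unknown to the agent.

We show that the size of the rating scale takes the place of the number $d$ of objectives. A polynomial-time algorithm has regret $\widetilde O(\sqrt{\min\{S,R\}\cdot H^2SAK})$, with no dependence on $d$ and no lower-order term. Here $S$, $A$, $H$ and $K$ are the numbers of states, actions, steps and episodes. For preference-free exploration, $\widetilde O(\min\{S,R\}\cdot H^2SA/\epsilon^2)$ reviewed episodes suffice to serve polynomially many adaptive customers. Both bounds are optimal up to logarithmic factors when $d\ge\min\{S,R\}$. The main tool is a dimension-free concentration inequality for test functions chosen after all the reviews have been read.

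## 1 Introduction

Wu, Braverman and Yang [20] model a service, such as a self-driving car, that meets a new customer in every episode. The customer weighs $d$ objectives as she pleases, and the agent competes with the best policy for her weights. For this multi-objective reinforcement learning (MORL) problem they prove a regret bound with leading term $\widetilde O(\sqrt{\min\{d,S\}\cdot H^2SAK})$. The factor $\min\{d,S\}$ pays for preferences aimed at the errors in the agent's data. Accordingly, the adversary in their Appendix E chooses each preference after reading the whole dataset.

Passengers do not usually have the logs of earlier rides, but they do have reviews. This suggests a question:

> How much harm can picky customers do if each one passes on only a rating of her own ride?

Independence arguments do not answer it, because every episode is reviewed. Counting leaked bits does not answer it either. Binary reviews leak $K$ bits, and the policies leak more, whereas $S$ bits suffice to name the set on which an empirical transition distribution errs most. We answer the question in both settings of [20].

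**Setting (i): Online MORL with reviews.** Each preference may depend on the true kernel, the earlier policies and the earlier reviews. Each review takes one of $R$ values and is computed by an adversarial rule.

**Contribution (i).** We give an efficient algorithm with regret $\widetilde O(\sqrt{\min\{S,R\}\cdot H^2SAK})$ for every $K$, and we prove a lower bound. Together with the upper bound of [20], these show that the minimax regret for large $K$ is
$$\widetilde\Theta\Big(\sqrt{\min\{d,S,R\}\cdot H^2SAK}\Big).$$
With five-star reviews, any number of objectives therefore costs only logarithmic factors more than one objective. Each further bit per review doubles the factor $R$, until about $\log_2S$ bits are as harmful as the full logs.

**Setting (ii): Preference-free exploration with reviews.** The exploration episodes are reviewed. Then $M$ customers request policies one after another, and each also sees the policies returned before her.

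**Contribution (ii).** We show that $\widetilde O(\min\{S,R\}\cdot H^2SA/\epsilon^2)$ episodes suffice to give all of them $\epsilon$-optimal policies, with polylogarithmic dependence on $M$. When $d\ge\min\{S,R\}$, a single customer already forces this many episodes, up to logarithmic factors.

**Paper Layout.** Section 2 fixes notation. Sections 3 and 4 give the algorithms and theorems for the two settings. Section 5 discusses earlier work and Section 6 concludes. The appendices contain complete proofs.

## 2 Preliminaries

The MDP has $S$ states, $A$ actions, horizon $H$, a fixed initial state $x_1$ and an unknown stationary kernel $\mathbb P$. For a state-action pair $z=(x,a)$, write $\mathbb P_zf$ and $\mathrm{Var}_z(f)$ for the mean and variance of $f$ at the next state. A trajectory is $\xi=(x_1,a_1,\dots,x_H,a_H,x_{H+1})$, and $z_h=(x_h,a_h)$.

The vector rewards $\mathbf r_h(z)\in[0,1]^d$ are known. A preference is a vector $w\in[0,1]^d$ whose scalar rewards $r_h(z)=\langle w,\mathbf r_h(z)\rangle$ lie in $[0,1]$. This is the entrywise bounded version of the model of [20]. Our upper bounds use only $r_h(z)\in[0,1]$, so they cover every bounded scalarization. We write $V_1^\pi(x_1;w)$ and $V_1^*(x_1;w)$ for the value of $\pi$ and the optimal value.

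A *review rule* is a Markov kernel $W(o\mid\xi)$ from trajectories to a finite set. It has *resolution at most $R$* if
$$\sum_o\max_\xi W(o\mid\xi)\le R.$$
The logarithm of this sum is the maximal leakage of $W$ [12]. Every rule with $R$ possible outputs has resolution at most $R$. An $\varepsilon_0$-locally private report of any length has resolution at most $e^{\varepsilon_0}$.

Throughout, $\delta\in(0,1/2]$,
$$\bar R:=\min\{S,R\},\qquad \iota:=\log(2HSAKM/\delta),$$
and $M=1$ in the online setting. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $\widetilde O$ hides polylogarithmic factors.

## 3 Online MORL with Reviews

**Problem Setups.** The customers know $\mathbb P$ and the agent's algorithm, and they may share random coins.

> **Protocol 1.** For $k=1,\dots,K$:
> 1. Knowing all earlier policies and reviews, customer $k$ announces a preference $w^k$.
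> 2. The agent chooses a deterministic policy $\pi^k$, possibly at random, and announces it.
> 3. The customer secretly chooses a review rule $W^k$ of resolution at most $R$.
> 4. The agent runs $\pi^k$ and observes the trajectory $\xi^k$.
> 5. A review $o^k\sim W^k(\cdot\mid\xi^k)$ is posted for later customers.

The regret is
$$\mathrm{Regret}(K):=\sum_{k=1}^K\Big(V_1^*(x_1;w^k)-V_1^{\pi^k}(x_1;w^k)\Big).$$
The agent knows $R$. Our algorithm never uses the rules or the reviews.

**Connections to the Original Protocol.** If $R$ is large enough for a review to contain the trajectory, the customers read the whole dataset, as in [20]. If $R=1$, they see only policies. Even then their preferences depend on the data, because the policies do.

### 3.1 A Sample-Efficient Online Algorithm

For each pair $z$, the agent keeps a chain of positive measures $Y^0,\dots,Y^L$ on the states, which we call *tables*. The tables are built from disjoint sets of episodes. When two neighboring tables disagree about a set, both are reweighted toward agreement, and the higher one takes half as large a step. Only $Y^0$ is used to answer queries.

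Set $L:=\lfloor\log_2(KH)\rfloor+1$ and $\beta:=C_0\bar R\iota^2$, where $C_0$ is a sufficiently large absolute constant.

> **Algorithm 1 (transition estimator).** Each pair $z$ starts with size $n(z)=1$, a clock at $0$, and empty buffers $D^1(z),\dots,D^L(z)$.
>
> **Function** Record($\xi$). Draw a label $\ell$ uniformly from $\{0,\dots,L\}$.
> - If $\ell\ge1$, add $x_{h+1}$ to $D^\ell(z_h)$ for every $h$.
> - If $\ell=0$, advance the clock of each $z$ by $\nu(z):=\min\{1,\#\{h:z_h=z\}/n(z)\}$.
> - For each $z$ whose clock has reached $C_0\iota$, double $n(z)$ and create new tables
> $$Y^i(y):=\widehat{\mathbb P}^i(y)+\frac1{Sn(z)},\qquad i=0,\dots,L.$$
> Here $\widehat{\mathbb P}^i$ is the empirical distribution of $D^i(z)$, or the uniform distribution if $i=0$ or the buffer is empty. Then empty the buffers of $z$ and reset its clock.
>
> **Function** Query($z,E$), for a set $E$ of states and $n(z)\ge2$.
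> 1. Find the smallest $\ell\ge1$ for which $p=Y^{\ell-1}(E)$ and $q=Y^\ell(E)$ satisfy $(\sqrt p-\sqrt q)^2>\beta/n(z)$. If there is none, return $Y^0(E)$.
> 2. Round $\frac{p-q}{4(p+q)}$ toward zero to a signed power of two, $\eta$.
> 3. Multiply $Y^{\ell-1}$ on $E$ by $e^{-2\eta}$, and multiply $Y^\ell$ on $E$ by $e^{\eta}$. This is a *move on edge $\ell$*. Go to step 1.

The answers give optimistic estimates as follows. Put $\tau:=(L+1)\sqrt{\beta/n(z)}$. For a set $E$, let $p$ and $p'$ be the answers for $E$ and its complement, and define
$$\bar p(E):=\Big(\min\big\{(\sqrt p+\tau)^2,\ 1-(\sqrt{p'}-\tau)_+^2\big\}\Big)_+ .$$
For $f$ with values in $[0,1]$, define
$$U_z(f):=\int_0^1\bar p(\{f>t\})\,dt.$$
This takes at most $2(S+1)$ queries. While $n(z)=1$, set $U_z(f):=1$.

> **Algorithm 2 (online MORL).** In episode $k$, let $r^k$ be the scalar reward of $w^k$. Run $\pi^k:=\mathrm{Plan}(r^k/H)$ and call Record($\xi^k$).
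>
> **Function** Plan($r$). Set $\bar V_{H+1}:=0$. For $h=H,\dots,1$, set
> $$\bar Q_h(z):=\min\{1,\ r_h(z)+U_z(\bar V_{h+1})\},\qquad \bar V_h(x):=\max_a\bar Q_h(x,a).$$
> Return the greedy policy, with ties broken by a fixed rule.

### 3.2 Theoretical Analysis

**Theorem 1 (Regret bound).** For every $K\ge1$ and every strategy of the customers, with probability at least $1-\delta$, Algorithm 2 satisfies
$$\mathrm{Regret}(K)\le C\iota^4\sqrt{\min\{S,R\}\cdot H^2SAK}.$$
Given the scalar rewards, its running time is polynomial in $S,A,H,K$.

**Theorem 2 (Regret lower bound).** Let $A\ge2$, $H\ge2\log_2S$ and $\min\{d,S,R\}\ge C\log(SA)$. For every $K\ge1$ and every agent, there are an MDP and a strategy of the customers such that
$$\mathbb E[\mathrm{Regret}(K)]\ge c\min\Big\{HK,\ \sqrt{\min\{d,S,R\}\cdot H^2SAK}\Big\}.$$

**Remark 1.** When $d\ge\min\{S,R\}$, these bounds match at every $K$ up to logarithmic factors, since regret never exceeds $HK$. For smaller $d$ and large $K$, the matching upper bound is the $\widetilde O(\sqrt{dH^2SAK}+H^{2.5}S^2A)$ of [20]. When $\min\{d,S,R\}<C\log(SA)$, the usual single-objective lower bound [7] is already tight up to logarithmic factors.

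**Proof Sketch of Theorem 1.** The first step shows that choosing a test function after reading all the reviews inflates its variance by only $O(R)$ (Lemma 1). We represent the likelihood ratios of all candidate functions at once by a single product of random operators. The two second moments $\mathbb E[TT^*]$ and $\mathbb E[T^*T]$ of an increment differ by a factor of up to $S$. Conditioning on a review lets us use the smaller one, at a cost of $R$.

The second step controls what the policies reveal (Lemma 4). A table affects the policies only through its moves, and a move has an $O(\iota)$-bit description. Each move lowers a potential by more than this description can pay for. The only remaining credit comes from the bottom table, and the cost of a move doubles at each level. Hence the top table is never moved. Its data then leak only through reviews, so it is accurate, and the other tables agree with it. Appendix A gives the details.

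## 4 Preference-Free Exploration with Reviews

**Problem Setups.** In the exploration phase, the agent runs $K$ episodes of Protocol 1 with step 1 omitted. In the planning phase, $M$ customers arrive in turn and no further episodes are run. Each chooses a preference knowing $\mathbb P$, the exploration policies, the reviews and the policies returned to earlier customers.

The agent is *$(\epsilon,\delta)$-PAC* if, for every MDP and every strategy of the customers, all $M$ returned policies are $\epsilon$-optimal with probability at least $1-\delta$.

### 4.1 A Sample-Efficient Exploration Algorithm

As in [20], the exploration reward is a bonus. Put
$$b(z):=\Lambda/n(z),\qquad \Lambda:=6(L+1)^3\beta.$$

> **Algorithm 3.**
> *Exploration.* In each episode, run Plan($b$) with the current sizes and call Record on the trajectory.
> *Planning.* For a customer with scalar reward $r$, return Plan($r/H$). The tables persist from one customer to the next.

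### 4.2 Theoretical Analysis

**Theorem 3 (Trajectory complexity).** For every $\epsilon>0$, Algorithm 3 is $(\epsilon,\delta)$-PAC whenever
$$K\ge C\iota^8\cdot\min\{S,R\}\cdot H^2SA/\epsilon^2.$$

**Theorem 4 (Exploration lower bound).** Under the assumptions of Theorem 2, let $\epsilon\le cH$. Even for $M=1$, every $(\epsilon,1/2)$-PAC agent needs
$$K\ge c\cdot\min\{d,S,R\}\cdot H^2SA/\epsilon^2.$$

**Proof Sketch of Theorems 2 and 4.** A customer who knows $\mathbb P$ can reveal it through her preference, so we argue directly instead of using the reduction in [20]. She secretly picks one state-action pair and uses the reviews to compute the agent's posterior for it. She then draws a preference that favors this pair but is exactly uniform from the agent's point of view. The agent has to search for the pair with new samples. Appendix C gives the details.

## 5 Related Works

**MORL.** The closest work is [20], whose bounds pay $\min\{d,S\}$ whatever the customers observe. For preferences in the simplex, Wang [19] obtains a logarithmic dependence on $d$ under a generative model, and notes that the lower-bound construction of [20] fails under that normalization. This is why our lower bounds use entrywise bounded preferences. Chen and Zhang [6] treat a known finite list of rewards and pay the logarithm of its length. For a net of all bounded rewards, that logarithm is at least of order $S$. We know of no earlier bound that exploits the rating scale, even for $R=2$.

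**Reward-Free Exploration.** Serving all rewards simultaneously in a stationary MDP takes $\widetilde\Theta(H^2S^2A/\epsilon^2)$ episodes for small $\epsilon$ [13, 23]. A factor $S$ can be saved for polynomially many rewards that are independent of the data [14, 18, 21]. Theorem 3 keeps this saving, for constant $R$, when the rewards depend on a review of every episode and on all earlier outputs. Our planner follows optimistic value iteration [3], and the use of disjoint doubling batches follows [22].

**Adaptive Data Analysis.** This literature studies queries that depend on a sample through earlier answers [4, 8]. We borrow the counting of transcripts with few updates from [5, 8], and multiplicative updates on queried sets from [11]. Gribelyuk et al. [9] recently answered $k$ adaptive queries to accuracy $\alpha$ with $\widetilde O(\sqrt k/\alpha+1/\alpha^2)$ samples, also by reweighting. Our analyst additionally sees a review of every record. The $\alpha^{-3}$ lower bound of [15] concerns answers that must also be accurate on the sample, which we do not require.

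**Estimation under Communication Constraints.** That an $R$-valued message carries only $O(R)$ dimensions of information about a distribution underlies the lower bounds of [1, 10]. Lemma 1 turns a second-moment bound of this kind into a concentration inequality for whole trajectories. The shift operators in its proof are the standard creation operators on the full Fock space [16, 17].

## 6 Conclusion

When picky customers learn about the agent's data from reviews, their cost is set by the number of possible ratings, capped by the number of states. This holds for both regret and exploration.

Two questions remain. Our algorithm needs an upper bound on $R$, and we do not know whether it can adapt to an unknown one. Our lower bounds use the fact that the executed deterministic policy is announced. If the agent may conceal its randomization, the upper bounds still hold, but a smaller power of $R$ may be possible.

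## A Proof of Theorem 1

**Notations.** A *cell* is a pair $j=(z,i)$ with $i\ge1$. It is *open* while $n(z)=2^{i-1}$, and it *closes* when $n(z)$ doubles to $n_j:=2^i$. The tables created at that moment belong to cell $j$. Write $\mathbb P_j:=\mathbb P_z$ and $\mathrm{Var}_j:=\mathrm{Var}_z$.

Closing $j$ takes at least $C_0\iota\,2^{i-1}\ge n_j$ visits to $z$ while $j$ is open. Hence
$$\sum_{j\text{ closed}}n_j\le KH<2^L,\tag{1}$$
and only cells with $i\le L$ occur. All lemmas in this appendix apply to both Algorithm 2 and Algorithm 3.

### A.1 Concentration under Reviews

A *reviewed sequence* consists of at most $K$ episodes. Each has a policy, a review rule of resolution at most $R$, and an assignment of every pair $z$ to a cell $(z,i)$. All three are deterministic functions of the earlier reviews in the sequence. Let $D_j$ be the multiset of next states of the transitions assigned to cell $j$, and let $N_j:=|D_j|$.

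**Lemma 1 (Reviews inflate the variance by $\bar R$).** Fix a set $\mathcal T$ of $t$ cells and numbers $a_j>0$ for $j\in\mathcal T$. Let the real functions $g_j$ on the states depend arbitrarily on all the reviews, subject to $\mathbb P_jg_j=0$ and $\mathbb P_jg_j^2\le a_j/2$. Then
$$\mathbb E\prod_{j\in\mathcal T}\ \prod_{y\in D_j}\frac{1+g_j(y)}{1+18\bar Ra_j}\le2^{t/2}.$$

*Proof.* **Step 1: operators.** Take the real Hilbert space with an orthonormal basis indexed by tuples of finite words over the states, one word for each $j\in\mathcal T$. Let $G_0$ be the basis vector in which all words are empty. Let $J_{j,y}$ prepend the letter $y$ to the $j$-th word. For fixed $j$ these are isometries with orthogonal ranges, so $\sum_yJ_{j,y}J_{j,y}^*\preceq I$.

For $y$ in the support of $\mathbb P_j$, define
$$T_j(y):=\sqrt{a_j}\Big(\frac{J_{j,y}}{\sqrt{\mathbb P_j(y)}}-\sum_{y'}\sqrt{\mathbb P_j(y')}\,J_{j,y'}\Big).$$
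For $j\notin\mathcal T$, set $a_j=0$, $g_j=0$ and $T_j=0$. Centering decreases second moments, so for $y\sim\mathbb P_j$,
$$\mathbb E\,T_j=0,\qquad \mathbb E\,T_jT_j^*\preceq a_jI,\qquad \mathbb E\,T_j^*T_j\preceq Sa_jI.\tag{2}$$

Given $g=(g_j)$ satisfying the constraints, put $\theta_{j,y}:=g_j(y)\sqrt{\mathbb P_j(y)/a_j}$. Let $e_g$ be the vector whose coefficient at a tuple of words is the product of $\theta_{j,y}$ over all its letters. Then
$$\|e_g\|^2=\prod_{j\in\mathcal T}\big(1-\mathbb P_jg_j^2/a_j\big)^{-1}\le2^t,\qquad\langle e_g,G_0\rangle=1,\qquad J_{j,y}^*e_g=\theta_{j,y}e_g.$$
Consequently, for every vector $G$,
$$\langle e_g,(I+T_j(y))G\rangle=(1+g_j(y))\langle e_g,G\rangle.\tag{3}$$

Suppose first that $\bar R=S$. Starting from $G_0$, apply $(I+T_j(y))/(1+18Sa_j)$ for each transition in time order. By (2), the expected squared norm never increases. By (3), the product in the lemma is the inner product of $e_g$ with the final vector. Cauchy–Schwarz finishes this case. From now on, $\bar R=R$ and $\lambda:=18R$.

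**Step 2: one episode.** Fix the earlier reviews. Let $j_h$ be the cell of $z_h$, let $T_h:=T_{j_h}(x_{h+1})$, and define
$$\Xi:=\prod_{h=1}^H\frac{I+T_h}{1+\lambda a_{j_h}},\qquad\Gamma:=\mathbb E[\Xi\mid\text{review}].$$
Products over $h$ run from left to right. We claim that for every fixed unit vector $G$,
$$\mathbb E\|\Gamma G\|^2\le1.\tag{4}$$

Introduce auxiliary coins that affect neither the trajectory nor the review. Just before the $h$-th transition, an unmarked episode is marked with probability $\lambda a_{j_h}/(1+\lambda a_{j_h})$. Let $\chi_h$ indicate that it is still unmarked after this coin, with $\chi_0=1$. Put
$$\chi:=\chi_H,\qquad\kappa:=\Pr(\chi=0),\qquad\Pi_h:=\prod_{i\le h}(I+\chi_iT_i),\qquad\Delta:=\Pi_H-I.$$
Then $\Xi=\mathbb E[\chi\Pi_H\mid\xi]$. Also, $\Pi_h$ is a martingale, so $\mathbb E\Delta=0$.

Let $\Sigma:=\mathbb E\Delta\Delta^*$. Orthogonality of the increments, (2) and the marking probabilities give
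$$\begin{aligned}\Sigma&\preceq\sum_h\mathbb E\big[\chi_ha_{j_h}\Pi_{h-1}\Pi_{h-1}^*\big]=\frac1\lambda\sum_h\mathbb E\big[(\chi_{h-1}-\chi_h)\Pi_{h-1}\Pi_{h-1}^*\big]\\&=\frac1\lambda\mathbb E\big[(1-\chi)\Pi_H\Pi_H^*\big]\preceq\frac2\lambda(\kappa I+\Sigma).\end{aligned}$$
Thus $\|\Sigma\|\le2\kappa/(\lambda-2)\le\kappa/(8R)$. For a scalar random variable $\varphi$, apply Cauchy–Schwarz to $\mathbb E[\varphi\Delta^*]v$ for unit vectors $v$. An operator and its adjoint have the same norm, so
$$\|\mathbb E[\varphi\Delta]\|^2\le\mathbb E[\varphi^2]\cdot\frac{\kappa}{8R}.\tag{5}$$

For a review value $o$, write $W_o:=W(o\mid\xi)$ and set
$$p_o:=\mathbb EW_o,\qquad q_o:=\mathbb E[\chi W_o]\le p_o,\qquad B_o:=\mathbb E[\chi W_o\Delta].$$
When the review is $o$, we have $\Gamma=(q_oI+B_o)/p_o$. Terms with $q_o=0$ vanish, and we omit them. Therefore
$$\mathbb E\|\Gamma G\|^2\le\sum_o\frac{\|q_oG+B_oG\|^2}{q_o}\le1-\kappa+2\|\mathbb E[\chi\Delta]\|+\sum_o\frac{\|B_o\|^2}{q_o}.$$
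Since $\mathbb E[\chi\Delta]=-\mathbb E[(1-\chi)\Delta]$, (5) bounds its norm by $\kappa/\sqrt8$. By (5) again,
$$\|B_o\|^2\le q_o\max_\xi W(o\mid\xi)\cdot\frac{\kappa}{8R},$$
so the last sum is at most $\kappa/8$. The total is at most $1-\kappa+\kappa/\sqrt2+\kappa/8\le1$, which proves (4).

**Step 3: all episodes.** Let $\Gamma^k$ be the operator of the $k$-th episode, and put $G_k:=\Gamma^kG_{k-1}$. The vector $G_{k-1}$ is determined by the earlier reviews. By (4), the final vector $G_{\rm end}$ satisfies $\mathbb E\|G_{\rm end}\|^2\le1$.

The joint law of the trajectories and reviews is $\prod_k\Pr^{\pi^k}(\xi^k)W^k(o^k\mid\xi^k)$. Hence, given all the reviews, $g$ is fixed and the trajectories are independent, each with the conditional law used to define $\Gamma^k$. By (3), the conditional expectation of the product in the lemma is $\langle e_g,G_{\rm end}\rangle\le2^{t/2}\|G_{\rm end}\|$. Take expectations. ∎

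**Lemma 2 (Bernstein inequality under reviews).** In a reviewed sequence, let each $f_j$ depend arbitrarily on all the reviews and take values in an interval of length $1$. Put
$$X_j:=\sum_{y\in D_j}\big(f_j(y)-\mathbb P_jf_j\big),\qquad\mathcal V_j:=N_j\mathrm{Var}_j(f_j).$$
Fix $t\ge1$ and $\zeta>0$. With probability at least $1-e^{-\zeta}$, every vector $(\lambda_j)$ with entries in $[-1,1]$ and at most $t$ nonzero entries satisfies
$$\sum_j\big(\lambda_jX_j-109\bar R\lambda_j^2\mathcal V_j\big)\le Ct\iota+\zeta.$$

*Proof.* Rounding each $\lambda_j$ toward zero to a multiple of $1/(KH)$ lowers the left side by at most $1$. So it suffices to treat such $\lambda_j$.

Fix a support $\mathcal T$, values $\lambda_j$, and numbers $a_j\le3$ that are positive multiples of $1/(\bar RKH)$. There are at most $e^{Ct\iota}$ choices. Write $\bar f_j:=f_j-\mathbb P_jf_j$. If $6\lambda_j^2\mathrm{Var}_j(f_j)\le a_j$, define
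$$1+g_j:=\frac{e^{\lambda_j\bar f_j}}{\mathbb P_je^{\lambda_j\bar f_j}},$$
and otherwise set $g_j:=0$.

For $|s|\le1$ we have $e^s\le1+s+s^2$ and $(e^s-1)^2\le3s^2$. Thus the denominator lies in $[1,1+\lambda_j^2\mathrm{Var}_j(f_j)]$, and $\mathbb P_jg_j^2\le a_j/2$. Apply Lemma 1, Markov's inequality and a union bound over all the choices.

Now take each $a_j$ to be the smallest grid value that is at least $6\lambda_j^2\mathrm{Var}_j(f_j)$. Taking logarithms gives
$$\sum_{j\in\mathcal T}\big(\lambda_jX_j-\lambda_j^2\mathcal V_j-18\bar Ra_jN_j\big)\le Ct\iota+\zeta.$$
Finally, $18\bar Ra_jN_j\le108\bar R\lambda_j^2\mathcal V_j+18N_j/(KH)$ and $\sum_jN_j\le KH$. ∎

### A.2 The Clocks

Let $N_j^\ell$ be the size of buffer $\ell$ when cell $j$ closes. With $b(z)=\Lambda/n(z)$ as in Section 4.1, define
$$u(\pi):=\mathbb E_\pi\min\Big\{1,\sum_hb(z_h)\Big\}.$$
Write $u^k$ for this function at the start of episode $k$.

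**Lemma 3.** With probability at least $1-\delta/2$, both of the following hold.

(a) $N_j^\ell\ge n_j$ for every closed cell $j$ and every $\ell\ge1$.

(b) $\sum_ku^k(\pi^k)\le C\bar RSA\iota^8$.

*Proof.* (a) Fix $j=(z,i)$ and $\ell\ge1$. Let $F_0$ and $F_\ell$ be the running sums of $\nu(z)$ over the episodes with labels $0$ and $\ell$ during which $j$ is open. Each label is independent of its trajectory and of the past. Also, $e^{s/2}+e^{-2s}\le2$ on $[0,1]$ by convexity. Hence $\exp(F_0/2-2F_\ell)$ is a supermartingale.

By Ville's inequality and a union bound, with probability at least $1-\delta/4$ we have $F_0/2-2F_\ell\le\log(4SAL^2/\delta)$ at all times, for all $j$ and $\ell$. At closing, $F_0\ge C_0\iota$, so $F_\ell\ge2$ for large $C_0$. This gives $N_j^\ell\ge2^{i-1}F_\ell\ge n_j$.

(b) Let $I_k:=\min\{1,\sum_h1/n(z_h)\}$ if episode $k$ has label $0$, and $I_k:=0$ otherwise. Then $I_k$ is at most the total advance of the clocks in that episode, so $\sum_kI_k\le SAL(C_0\iota+1)$.

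Let $\bar I_k$ be the mean of $I_k$ given the past and $\pi^k$. Then $u^k(\pi^k)\le\Lambda(L+1)\bar I_k$. Since $e^{-s}\le1-s/2$ on $[0,1]$, the process $\exp\sum_k(\bar I_k/2-I_k)$ is a supermartingale. So with probability at least $1-\delta/4$,
$$\sum_k\bar I_k\le2\sum_kI_k+2\log(4/\delta).$$
The claim follows from $L\le C\iota$ and $\Lambda\le C\bar R\iota^5$. ∎

### A.3 Accuracy of the Tables

**Lemma 4.** The total number of moves is always at most $2^{L+2}KH$. With probability at least $1-\delta$, the conclusions of Lemma 3 hold and every answer $p$ to a call Query($z,E$) satisfies
$$\big|\sqrt p-\sqrt{\mathbb P_z(E)}\big|\le(L+1)\sqrt{\beta/n(z)}.$$

*Proof.* In this proof, the constants $C$ do not depend on $C_0$.

**Step 1: a potential.** For a closed cell $j$, write $Y_j^\ell=\mu_j^\ell e^{c_j^\ell}$, where $\mu_j^\ell$ is the initial table and the function $c_j^\ell$ is the accumulated *tilt*. Each $\mu_j^\ell$ has mass at most $2$. Every move preserves the identity $\sum_\ell2^\ell c_j^\ell=0$. Define
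$$\Phi_j^\ell:=\sum_y\mu_j^\ell(y)\big(e^{c_j^\ell(y)}-1\big)-\mathbb P_jc_j^\ell,\qquad\Psi:=\sum_jn_j\sum_{\ell=0}^L2^\ell\Phi_j^\ell.$$
The terms $\mathbb P_jc_j^\ell$ cancel in $\Psi$. So $\Psi$ is the change in the weighted total mass of the tables.

A move on edge $\ell$ changes $\Psi$ by $n_j2^{\ell-1}$ times
$$p(e^{-2\eta}-1)+2q(e^\eta-1)\le-2\eta(p-q)+4\eta^2(p+q)\le-\frac3{16}\frac{(p-q)^2}{p+q}\le-\frac{3\beta}{16n_j}.$$
Let $B_\ell$ be the total number of moves on edge $\ell$, over all cells. Put $B_{L+1}:=0$ and $\Theta:=\sum_{\ell\ge1}2^\ell B_\ell$. Then
$$\Psi\le-\beta\Theta/11.\tag{6}$$
Masses are positive, so $\Psi\ge-2^{L+2}KH$ by (1). Since $\beta\ge11$, this bounds the number of moves.

The weighted mass of each cell only decreases, so always $p+q\le2^{L+2}$. Hence every step satisfies $2^{-L-3}\le|\eta|\le1/4$.

**Step 2: replay without one level.** Number all executions of step 1 of Query consecutively. Fix $\ell\ge1$. The *script* of level $\ell$ lists the moves on edges $\ell$ and $\ell+1$. Each entry gives the execution number, the edge and $\eta$. By Step 1, at most $e^{CB\iota}$ scripts with $B$ entries can occur.

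For any such list, define a *scripted run* that never reads the level-$\ell$ buffers. At a listed execution, it performs the listed move for the current cell and set, recording only the tilt at level $\ell$. At any other execution, it follows Query with edges $\ell$ and $\ell+1$ left out of the search. This run terminates, because each unlisted move lowers the weighted mass of the other tables by a fixed amount.

Generate all runs from the same customer coins, labels and independent episode seeds. The seed of an episode produces its trajectory and review from its policy and rule. By induction over executions, the scripted run with the true script coincides with the real run.

Now fix a list, and fix all randomness except the seeds of the episodes with label $\ell$. In the scripted run, these episodes affect later events only through their reviews. So they form a reviewed sequence, with each pair assigned to its open cell. All queries and tilts are functions of their reviews.

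**Step 3: each level is bounded by its script.** Put $\rho:=2\log(2SKH)$. In a scripted run, define from the final tilts
$$\psi_j:=\min\{e^{c_j^\ell}-1,\ 2\rho\},\qquad f_j:=\psi_j/(3\rho),$$
with $c_j^\ell=0$ for cells that never close. For a list with $B\ge1$ entries, apply Lemma 2 with $t=B$ and $\zeta=C'B\iota$, where $C'$ is a large constant. Take a union bound over $\ell$, $B$ and the lists. Except with probability $\delta/4$, the conclusion of Lemma 2 then holds in the real run for every $\ell$ with $B:=B_\ell+B_{\ell+1}\ge1$.

Assume this and Lemma 3. At most $B$ cells have $c_j^\ell\ne0$, and the others have $\Phi_j^\ell=0$. For one of these at most $B$ cells, let $s:=\max_yc_j^\ell(y)$.

If $s>\rho$, then
$$\Phi_j^\ell\ge\frac{e^s}{Sn_j}-2-s\ge2e^{s/2}-2-s\ge0.$$

If $s\le\rho$, then $c_j^\ell\le\psi_j-\psi_j^2/(6\rho)$ pointwise. This is immediate where $\psi_j=2\rho$. Elsewhere it follows from $\log(1+v)\le v-v^2/(2+2v_+)$ and $\rho\ge1$. With $\omega_j:=n_j/N_j^\ell\le1$, we obtain
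$$-n_j\Phi_j^\ell\le1+n_j\Big((\mathbb P_j-\widehat{\mathbb P}_j^\ell)\psi_j-\frac{\mathbb P_j\psi_j^2}{6\rho}\Big)\le1+3\rho\Big(-\omega_jX_j-\frac{\omega_j^2\mathcal V_j}2\Big).$$

In Lemma 2, take $\lambda_j=-\omega_j/(218\bar R)$ for the cells of the second kind and $\lambda_j=0$ for all others. Summing gives
$$-\sum_jn_j\Phi_j^\ell\le C\bar R\iota^2\,(B_\ell+B_{\ell+1})\qquad(\ell\ge1).\tag{7}$$
This also holds when $B=0$, since both sides then vanish.

**Step 4: the top table never moves.** At level $0$, with $s:=\max_yc_j^0(y)$, we have $\Phi_j^0\ge e^s/S-2-s\ge-1-\log S$. Combining this with (1), (6) and (7),
$$\frac{\beta\Theta}{11}\le KH(1+\log S)+\frac32C\bar R\iota^2\,\Theta.$$
For large $C_0$, the last term is at most $\beta\Theta/22$, and $\beta\ge22(1+\log S)$. Hence $\Theta\le KH<2^L$, which forces $B_L=0$.

**Step 5: the answers.** Consider the scripted run for level $L$ with the empty list. For each query number, apply Lemma 2 with $t=1$ and with every $f_j$ equal to the indicator of the queried set. Take a union bound over the at most $2(S+1)HSA(K+M)$ queries, with total failure probability $\delta/4$.

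By Step 4, this run is the real run and $Y_j^L=\mu_j^L$. Optimizing over $\lambda_j$ and using $N_j^L\ge n_j$, we find that every query satisfies
$$|Y_j^L(E)-\mathbb P_j(E)|\le C\sqrt{\frac{\bar R\iota\,\mathbb P_j(E)}{n_j}}+\frac{C\iota}{n_j}.$$
It follows that
$$\Big|\sqrt{Y_j^L(E)}-\sqrt{\mathbb P_j(E)}\Big|\le C\sqrt{\bar R\iota/n_j}\le\sqrt{\beta/n_j}.$$
When Query returns, consecutive values of $\sqrt{Y_j^\ell(E)}$ differ by at most $\sqrt{\beta/n_j}$. Summing over the $L$ edges finishes the proof. ∎

### A.4 Optimism and Per-Episode Regret

We now work on the event of Lemma 4.

**Lemma 5.** Every computed value $U_z(f)$ satisfies, for all $\gamma\in(0,1]$,
$$\mathbb P_zf\le U_z(f)\le\mathbb P_zf+\gamma\mathrm{Var}_z(f)+b(z)/\gamma.$$

*Proof.* Write $n=n(z)$. The case $n=1$ is trivial. Otherwise put $p_t:=\mathbb P_z(f>t)$, $q_t:=\min\{p_t,1-p_t\}$ and $m:=\mathbb P_zf$. Lemma 4 gives
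$$0\le\bar p(\{f>t\})-p_t\le\min\{1,\ 4\tau\sqrt{q_t}+4\tau^2\}.$$
We integrate this over $t\in[0,1]$. The values with $|t-m|<1/n$ contribute at most $2/n$. For the others, use
$$4\tau\sqrt{q_t}\le2\gamma|t-m|q_t+\frac{2\tau^2}{\gamma|t-m|},\qquad\int_0^1|t-m|q_t\,dt\le\frac{\mathrm{Var}_z(f)}2.$$
The integral is therefore at most $\gamma\mathrm{Var}_z(f)+4\tau^2(\log n)/\gamma+4\tau^2+2/n$. Since $\log n\le L$, the last three terms sum to at most $b(z)/\gamma$. ∎

**Lemma 6.** Let $\pi=\mathrm{Plan}(r)$ and $v(\pi'):=\mathbb E_{\pi'}\min\{1,\sum_hr_h(z_h)\}$.

(a) If $0\le r_h\le1/H$, then $\max_{\pi'}v(\pi')-v(\pi)\le18\sqrt{u(\pi)}$.

(b) If $r_h=b$, then $\max_{\pi'}u(\pi')\le19\,u(\pi)$.

*Proof.* Backward induction with $U_z(f)\ge\mathbb P_zf$ gives $\bar V_1(x_1)\ge v(\pi')$ for every policy $\pi'$.

Run $\pi$. Let $\sigma$ be the first $h$ with $\sum_{i\le h}b(z_i)\ge1$, or $H+1$ if there is none. Put
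$$Z_h:=\sum_{i<h}r_i(z_i)+\bar V_h(x_h).$$
In both cases, $Z_h\in[0,2]$ for $h\le\sigma$. Let $\mathbb E_h$ and $\mathrm{Var}_h$ be conditional on the trajectory up to $z_h$. For $h<\sigma$, Lemma 5 gives
$$Z_h\le\mathbb E_hZ_{h+1}+\gamma\mathrm{Var}_h(Z_{h+1})+b(z_h)/\gamma.$$

Take $\gamma\le1/8$ and $\phi(s):=s+2\gamma s^2$. This function is increasing and $2$-Lipschitz on $[0,2]$. Moreover, $\mathbb E_h\phi(Z_{h+1})=\phi(\mathbb E_hZ_{h+1})+2\gamma\mathrm{Var}_h(Z_{h+1})$. Thus
$$\phi(Z_h)\le\mathbb E_h\phi(Z_{h+1})+2b(z_h)/\gamma.$$

Sum over $h<\sigma$. We have $\mathbb E\sum_{h<\sigma}b(z_h)\le u(\pi)$ and $\mathbb EZ_\sigma\le v(\pi)+\Pr(\sigma\le H)\le v(\pi)+u(\pi)$. Therefore
$$\bar V_1(x_1)\le(1+4\gamma)\big(v(\pi)+u(\pi)\big)+2u(\pi)/\gamma.$$
For (a), take $\gamma=\sqrt{u(\pi)}/8$. For (b), take $\gamma=1/8$ and note that $v=u$. ∎

*Proof of Theorem 1.* By Lemma 6(a), Cauchy–Schwarz and Lemma 3(b),
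$$\mathrm{Regret}(K)\le18H\sum_k\sqrt{u^k(\pi^k)}\le18H\sqrt{K\sum_ku^k(\pi^k)}\le C\iota^4\sqrt{\bar RH^2SAK}.$$
The numbers of queries and moves are polynomial, and each execution of steps 1–3 of Query takes $O(SL)$ arithmetic operations. ∎

## B Proof of Theorem 3

Work on the event of Lemma 4, which covers the queries of both phases. Let $u$ be defined by the sizes at the end of exploration. Sizes never decrease, so $u\le u^k$ for every $k$. By Lemmas 6(b) and 3(b),
$$\max_\pi u(\pi)\le\frac{19}K\sum_ku^k(\pi^k)\le\frac{C\bar RSA\iota^8}K.$$
By Lemma 6(a), each of the $M$ returned policies has error at most $18H\sqrt{\max_\pi u(\pi)}$. For the stated $K$, this is at most $\epsilon$. ∎

## C Proofs of Theorems 2 and 4

**Hard instance.** We use a tree followed by nearly uniform transitions, as in [13, 20]. Put $m:=\lfloor\min\{d,S,R\}/16\rfloor$. Take a deterministic complete binary tree rooted at $x_1$ with $n_0$ leaves, where $n_0$ is the power of two in $(S/8,S/4]$. An *arm* is a leaf together with an action. There are $N=n_0A\ge4m$ arms.

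Add $2m$ absorbing states $(i,s)$, with $i\in[m]$ and $s=\pm1$. Any remaining states are unreachable. Arm $z$ leads to $(i,s)$ with probability
$$\frac{1+\alpha s\,\sigma_{z,i}}{2m},\qquad\text{where}\quad\alpha:=c_1\min\{1,\sqrt{mN/K}\},\quad c_1:=\tfrac1{100}.$$
The signs $\sigma_{z,i}$ are independent and uniform.

The nonzero objectives are the indicators of the $2m\le d$ absorbing states. For $v\in\{\pm1\}^m$, the preference $w_v$ puts weight $1$ on the states $(i,v_i)$ and weight $0$ elsewhere. Under $w_v$, arm $z$ has value
$$\frac{H'}2(1+\alpha\rho_z),\qquad\text{where}\quad\rho_z:=\frac{\langle\sigma_z,v\rangle}m,\quad H':=H-\log_2n_0-1\ge\frac H2.$$

Each review reports the absorbing state, so it has $2m\le R$ values. The announced policy identifies the arm. The customers can therefore compute $F_{z,i}$, the number of transitions from $z$ to $(i,+1)$ minus the number to $(i,-1)$. Put
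$$\mu_{z,i}:=\tanh(F_{z,i}\operatorname{artanh}\alpha).$$

**The customers.** Split the episodes into $m$ consecutive periods, each of length at most $\lceil K/m\rceil$. At the start of a period, the customers choose a target $z^*$ uniformly among the arms not yet targeted. There are at least $N/2$ such arms.

For each $i$, take a maximal coupling of a sign with mean $\mu_{z^*,i}$ and a uniform sign. Independently over $i$, draw $v_i$ from the law of the second sign given that the first equals $\sigma_{z^*,i}$. The preference is $w_v$ throughout the period.

Fix a nonempty period, of length $K_0$. Let $\mathcal F$ be generated by the agent's coins, the earlier trajectories and preferences, and the earlier targets together with their signs. Given the data, earlier preferences used only the signs of earlier targets. So by Bayes' rule, given $\mathcal F$, the signs of the untargeted arms are independent with means $\mu_{z,i}$. It follows that, given $\mathcal F$, the vector $v$ is uniform and independent of $\big(z^*,(\sigma_z)_{z\ne z^*}\big)$.

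We now establish three facts about the period.

**(i) The target is good.** Given all the signs, each episode adds $\pm1$ to one $F_{z,i}$, with conditional mean $\alpha\sigma_{z,i}$. Separating the martingale part from the drift gives
$$\mathbb E\sum_{z,i}|F_{z,i}|\le\sqrt{mNK}+\alpha K.$$
Since $|\mu_{z,i}|\le\alpha|F_{z,i}|$, we get $\mathbb E\sum_{z,i}|\mu_{z,i}|\le2c_1mN$. The two coupled signs differ with probability $|\mu_{z^*,i}|/2$, so
$$\mathbb E[1-\rho_{z^*}]=\frac1m\mathbb E\sum_i|\mu_{z^*,i}|\le4c_1.$$
By Markov's inequality, $\Pr(\rho_{z^*}<1/2)\le8c_1$.

**(ii) The other arms are poor.** By Hoeffding's inequality and the assumption $\min\{d,S,R\}\ge C\log(SA)$,
$$\Pr\Big(\max_{z\ne z^*}\rho_z>\tfrac14\Big)\le Ne^{-m/32}\le c_1.$$
The same assumption ensures $2/N\le c_1$.

**(iii) The target is rarely played.** We use the comparison argument of [2]. Condition on $\mathcal F$ and $v$. The target is still uniform among the untargeted arms.

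Let $\Pr_z$ be the law of the period's observations when $z^*=z$. Let $\Pr_0$ be their law when all untargeted signs are drawn from their conditional law given $\mathcal F$ alone. The two experiments differ only in the law of $\sigma_z$, which in both is independent of the other signs.

For any two sign vectors, the next-state distributions have KL divergence at most $\alpha\log\frac{1+\alpha}{1-\alpha}\le3\alpha^2$. Let $K_z$ count the plays of $z$ in the period. Joint convexity and the chain rule give
$$\mathrm{KL}({\Pr}_0\,\|\,{\Pr}_z)\le3\alpha^2\,\mathbb E_0K_z.$$
Apply Pinsker's inequality and average over $z$. Since $\alpha^2K_0/N\le2c_1^2$,
$$\mathbb E\Big[\frac{K_{z^*}}{K_0}\Big]\le\frac2N+\sqrt{\frac{3\alpha^2K_0}N}\le4c_1.$$

*Proof of Theorem 2.* By (i)–(iii), in an expected fraction at least $1-13c_1>1/2$ of each period, the agent plays an arm $z$ with $\rho_z\le\rho_{z^*}-1/4$. Each such episode costs at least $\alpha H/16$. Thus
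$$\mathbb E[\mathrm{Regret}(K)]\ge\frac{\alpha HK}{32}\ge c\min\Big\{HK,\ \sqrt{\min\{d,S,R\}\cdot H^2SAK}\Big\}.$$
This expectation averages over the signs, so some fixed choice of signs attains the bound. ∎

*Proof of Theorem 4.* Use the same instance and the same reviews. After exploration, the single customer draws $z^*$ and $v$ as above. Facts (i) and (ii) are unchanged. The agent's output is independent of $z^*$, so it selects the target with probability $1/N$.

Hence the error is at least $\alpha H/16$ with probability at least $1-10c_1>1/2$, on average over the signs and therefore for some fixed signs. An $(\epsilon,1/2)$-PAC agent must then have $\alpha H/16\le\epsilon$. For $\epsilon<c_1H/16$, this forces
$$K\ge\frac{c_1^2\,mNH^2}{256\,\epsilon^2}\ge c\cdot\frac{\min\{d,S,R\}\cdot H^2SA}{\epsilon^2}.\qquad∎$$
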